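# ON THE POSSIBLE FORMS OF THE MINIMUM POSTERIOR VARIANCE AS A FUNCTION OF THE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ericson [6] showed that the minimum $v^*(C)$ of $\pi^T(\operatorname{diag}(n)+M)^{-1}\pi$, over real sample sizes $n\ge 0$ of total cost at most $C$, is decreasing, convex and differentiable. This paper determines how far that description can be sharpened. Put $f(C)=v^*(0)/v^*(C)-1$. Both $f(C)$ and $C/f(C)$ are concave and non-decreasing. If the largest budget considered is at most $3+2\sqrt2$ times the smallest, then every positive function with these properties is a uniform limit of such $f$'s, and the worst-case relative error with $k$ strata is of order $k^{-4}$, to within a factor $\log^2k$. On any longer range the limits are characterized by a positive semidefinite kernel, and no conditions on values and slopes at a bounded number of budgets can characterize them. As an application, the expected net gain of sampling in a two-action problem can have a number of local maxima exponential in $k$.

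## 1. INTRODUCTION AND APPLICATIONS

Let the means of $k$ strata have a normal prior distribution with positive definite precision matrix $M$. An observation of unit variance on stratum $i$ costs $c_i>0$, and the quantity of interest is a linear combination of the means with coefficient vector $\pi\ne0$. The least posterior variance obtainable with budget $C$ is

$$v^*(C)=\min\{v(n):\ n\ge0,\ c^Tn\le C\},\qquad v(n)=\pi^T(N+M)^{-1}\pi, \tag{1}$$

where $N=\operatorname{diag}(n)$ and the $n_i$ are real. (Vectors are columns, and $T$ denotes transpose.) The relative gain in precision,

$$f(C)=v^*(0)/v^*(C)-1, \tag{2}$$

will be called the *information curve* of the problem.

Ericson [6, Lemma 4 and Theorem 4] proved that $v^*$ is strictly decreasing, convex and continuously differentiable, and that it consists of finitely many arcs

$$v^*(C)=K+\gamma^2/(C+R). \tag{3}$$

We study the converse question: what can an information curve look like on a given range of budgets? The unit of money is arbitrary, so the range is taken to be $J=[1,B]$ with $B>1$. The answer changes at

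$$\beta=3+2\sqrt2=5.828\ldots$$

For $B\le\beta$, the concavity and monotonicity of $f$ and $C/f$ are the only restrictions which survive uniform limits. For $B>\beta$ there are further restrictions, involving arbitrarily many budgets at once (Theorems 1 and 2). For $B\le\beta$ we also find, up to a logarithmic factor, how many strata are needed for a given accuracy (Theorem 3). These converse results concern approximation, and they place no bound on the condition number of $M$.

The shape of $f$ matters when the budget is itself to be chosen, as in Raiffa and Schlaifer [12] and Ericson [5]. The value of information need not be concave [11]. Theorem 4 shows that, for a smooth increasing value function, any failure of concavity allows exponentially many locally optimal budgets.

Several related facts are known. Concavity of the posterior precision is standard in optimal design [10]. If the sampling proportions are held fixed, $f$ is a monotone matrix function and Loewner's theory applies [4]. Sagnol and Pauwels [13] (see also [14]) identified problems of the form (1) with a version of the lasso. For the lasso, van den Berg and Friedlander [2] proved convexity and differentiability of the trade-off curve, and Mairal and Yu [9] showed that there can be exponentially many pieces. A count of pieces does not tell which shapes occur, nor does it yield local maxima. Finally, $v^*$ is the square of a quadratic $K$-functional, and interpolation theory describes such functionals up to constant factors [3]. We know of no earlier description of the curves (2) to arbitrary accuracy.

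## 2. PRELIMINARIES

Write $\|t\|=\max_i|t_i|/\sqrt{c_i}$, and $|\cdot|$ for the Euclidean norm. Let $n$ be optimal for $C$ and put

$$t_C=(N+M)^{-1}\pi/v^*(C).$$

The Kuhn–Tucker conditions [6, Lemma 2] say that $c^Tn=C$ and that the maximum defining $\|t_C\|$ is reached at every $i$ with $n_i>0$. Hence

$$t_C^TNt_C=C\|t_C\|^2,\qquad |s^TNt|\le C\|s\|\,\|t\|\quad\text{for all }s,t. \tag{4}$$

**LEMMA 1:** For $C\ge0$,

$$1/v^*(C)=\min\{t^TMt+C\|t\|^2:\ \pi^Tt=1\},$$

and the minimum is reached at $t_C$.

**PROOF:** If $\pi^Tt=1$, then (4) and the Cauchy–Schwarz inequality give $t^TMt+C\|t\|^2\ge t^T(N+M)t\ge1/v(n)$. Both are equalities at $t_C$. ∎

**DEFINITION:** A positive function $f$ on $J$ is *attainable* if it is a uniform limit on $J$ of information curves, with any numbers of strata. It is *admissible* if $f(C)$ and $C/f(C)$ are both concave and non-decreasing.

When $0\le Cf'(C)\le f(C)$, we write

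$$x_C=\sqrt{f(C)-Cf'(C)},\qquad y_C=\sqrt{f'(C)},\qquad \Delta(C,D)=x_Cx_D+Cy_Cy_D-f(C).$$

Thus $f(C)=x_C^2+Cy_C^2$ and $\Delta(C,C)=0$.

**LEMMA 2:**

a) A positive function $f$ on $J$ is admissible if and only if it is continuously differentiable, $0\le Cf'\le f$, and $\Delta\ge0$. In that case $x_C$ and $Cy_C$ are non-decreasing and $y_C$ is non-increasing.

b) If $f$ is admissible and is neither constant nor proportional to $C$, then $x_C,y_C>0$, and $z=\log(Cy_C^2/x_C^2)$ has Lipschitz constant at most 1 as a function of $\log C$. Conversely, every such $z$ arises from an admissible $f$, obtained by solving $Cf'/f=1/(1+e^{-z})$.

c) If this Lipschitz constant is less than 1, then $\Delta(C,D)\ge\kappa(C-D)^2$ for some $\kappa>0$. If $z$ has constant slope $+1$, or constant slope $-1$, between $\log C$ and $\log D$, then $\Delta(C,D)=0$.

**PROOF:** Let $f$ be admissible and $g=C/f$. For $C<D$ we have $f(C)\le f(D)\le f(C)D/C$, so $f$ is continuous. The one-sided derivatives are non-negative and satisfy $f'g+fg'=1$. Neither derivative can jump upward, so neither jumps at all, and $f$ is continuously differentiable on $J$. Moreover

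$$g'=x_C^2/f^2,\qquad g-Cg'=C^2y_C^2/f^2 .$$

The tangents to a concave function have non-increasing slopes and non-decreasing intercepts. Hence $y_C$ and $x_C/f$ are non-increasing, while $x_C$ and $Cy_C/f$ are non-decreasing. This gives the monotonicity in a), and shows that each of $x,y$ vanishes everywhere or nowhere.

If one of them vanishes, then $f$ is constant or proportional to $C$, and $\Delta=0$. Otherwise $z-\log C$ is non-increasing and $z+\log C$ is non-decreasing, which is the Lipschitz condition.

Given any $z$ satisfying that condition, put $\rho=1/(1+e^{-z})$ and $\dot z=dz/d\log C$. If $Cf'/f=\rho$, then almost everywhere

$$C^2f''=-(1-\dot z)\rho(1-\rho)f,\qquad C^2g''=-(1+\dot z)\rho(1-\rho)g. \tag{5}$$

This completes b). With $w_C=x_C/(Cy_C)=\exp\{-(z+\log C)/2\}$, differentiation gives

$$\frac{\partial\Delta}{\partial D}=-f''(D)\,\frac{CDy_C}{2x_D}\,(w_C-w_D). \tag{6}$$

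Since $w$ is non-increasing, $\Delta(C,\cdot)$ is least at $D=C$, so $\Delta\ge0$.

If $|\dot z|$ is bounded away from 1, then $-f''$ and $-w'$ are bounded below by positive constants. If $\dot z=1$ then $f''=0$, and if $\dot z=-1$ then $w$ is constant. Integration of (6) gives c).

Finally suppose $\Delta\ge0$. Two applications of the Cauchy–Schwarz inequality give

$$f(C)\le x_D^2+Cy_D^2,\qquad D/f(D)\le(Dx_C^2+C^2y_C^2)/f(C)^2,$$

with equality when $C=D$. So $f$ and $g$ are minima of non-decreasing affine functions, and $f$ is admissible. ∎

All our examples come from the next lemma. For a norm $\nu$ on vectors $p=(p_0,u)\in\mathbb R\times\mathbb R^d$, put

$$f_\nu(C)=\min_u\{|u|^2+C\nu(1,u)^2\}.$$

**LEMMA 3:** Suppose that the norm $\nu$ can be written

$$\nu(p)=\min_\alpha\ \max_{1\le i\le k}|\ell_i(p,\alpha)|, \tag{7}$$

where the $\ell_i$ are linear forms and $\alpha$ is a vector of auxiliary variables. Then $f_\nu$ is a limit of information curves with $k$ strata and unit costs, uniformly on compact subsets of $(0,\infty)$.

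**PROOF:** Let $V\subset\mathbb R^k$ be the range of $\ell=(\ell_1,\dots,\ell_k)$, and let $P$ be the orthogonal projector on $V^\perp$. Since $\ell(p,\alpha)=0$ forces $p=0$, some linear map $t\mapsto(\pi^Tt,Qt)$ on $\mathbb R^k$ sends each $\ell(p,\alpha)$ to $p$. Take this $\pi$, and

$$M=\pi\pi^T+Q^TQ+\delta I+\delta^{-1}P .$$

By Lemma 1,

$$1/v^*(C)=1+\min_{\pi^Tt=1}\{|Qt|^2+C\|t\|^2+\delta|t|^2+\delta^{-1}|Pt|^2\}.$$

Let $\delta\to0$. Trial vectors in $V$ show that the upper limit of the minimum is at most $f_\nu(C)$. In particular $v^*(0)\to1$. For $C>0$ the minimizers are bounded and their limit points lie in $V$, so the lower limit is at least $f_\nu(C)$. The convergence is locally uniform because the functions are monotone and $f_\nu$ is continuous. ∎

## 3. BASIC RESULTS

**DEFINITION:** A *kernel for $f$* on a set $S\subset J$ is a symmetric positive semidefinite function $G$ on $S\times S$ such that

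$$G(C,C)=x_C^2,\qquad |f(C)-G(C,D)|\le Cy_Cy_D\qquad(C,D\in S). \tag{8}$$

**LEMMA 4:** Let $f$ be admissible and not constant, and let $u_C\in\mathbb R^d$ be vectors whose inner products form a kernel for $f$ on $S$. Then there is a norm $\nu$ on $\mathbb R^{1+d}$ such that $f_\nu$ has the same values and slopes as $f$ on $S$. If $S$ is finite, $f_\nu$ is attainable.

**PROOF:** Put

$$\ell_C(p_0,u)=\frac{f(C)p_0-u_C^Tu}{Cy_C},\qquad \nu(p)=\max\Big\{\epsilon\max_j|p_j|,\ \sup_{C\in S}|\ell_C(p)|\Big\}.$$

By (8), $\nu(1,u_C)\le y_C$ for all $C\in S$ when $\epsilon>0$ is small. Also $f(C)=u_C^Tu+Cy_C\ell_C(1,u)$ for every $u$. The first fact, and the Cauchy–Schwarz inequality applied to the second, give for all $D>0$

$$\frac{f(C)^2}{x_C^2+C^2y_C^2/D}\ \le\ f_\nu(D)\ \le\ x_C^2+Dy_C^2 .$$

Both bounds have value $f(C)$ and slope $y_C^2$ at $D=C$. For finite $S$, Lemma 3 applies. ∎

**THEOREM 1:** A positive function on $J$ is attainable if and only if it is admissible and has a kernel on $J$.

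**PROOF:** First let $f$ be an information curve. Scale $\pi$ so that $v^*(0)=1$, and put

$$u_C=t_C-M^{-1}\pi,\qquad G(C,D)=u_C^TMu_D.$$

Since $\pi^Tu_C=0$, we have $t_C^TMt_C=1+G(C,C)$. By Lemma 1, $f(D)\le G(C,C)+D\|t_C\|^2$, with equality at $D=C$. Hence $y_C=\|t_C\|$ and $x_C^2=G(C,C)$.

With $N$ optimal for $C$, the equation $(N+M)t_C=(1+f(C))\pi$ reads $Nt_C=f(C)\pi-Mu_C$. Therefore

$$t_D^TNt_C=f(C)-G(C,D),$$

and (8) follows from (4). Since $G(C,D)\le x_Cx_D$, we get $\Delta\ge0$, so $f$ is admissible.

Now let information curves $f_j$ tend uniformly to a positive $f$. Then $f$ is admissible. By Lemma 2a the $f_j'$ are uniformly bounded and uniformly Lipschitz, so $f_j'\to f'$. The kernels of the $f_j$ are uniformly bounded, and any pointwise cluster point of them is a kernel for $f$.

Conversely, let $f$ be admissible and non-constant, with a kernel on $J$. By Lemma 4 it agrees on any finite grid with an attainable function. Both functions are monotone, so refining the grid shows that $f$ is attainable. A constant $a>0$ is the limit of $a+\epsilon C$, which has the kernel $G\equiv a$. ∎

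**COROLLARY:** Every information curve is admissible. Every attainable function satisfies

$$|f(D)-f(C)|\le(C+D)\sqrt{f'(C)f'(D)}. \tag{9}$$

To obtain (9), apply (8) to both $(C,D)$ and $(D,C)$. The next theorem shows exactly when the kernel can be dispensed with.

**THEOREM 2:**

(a) If $B\le\beta$, every admissible function on $J$ is attainable. Indeed $x_Cx_D$ is a kernel for it.

(b) If $B>\beta$, then for every integer $q\ge1$ there is an admissible function on $J$ which is not attainable, although its values and slopes at any $q$ budgets are those of an attainable function.

**PROOF:** Call a pair $(C,D)$ *bad* if

$$x_Cx_D>f(C)+Cy_Cy_D .$$

Since $\Delta\ge0$, the function $x_Cx_D$ is a kernel exactly when there is no bad pair.

To prove (a), note that a pair with $D\le C$ is not bad, because then $x_Cx_D\le x_C^2\le f(C)$. Let $C<D\le\beta C$. The inequality $\Delta(D,C)\ge0$ reads $x_D(x_D-x_C)\le Dy_D(y_C-y_D)$. Since $\beta-1=2\sqrt\beta$, it follows that

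$$x_C(x_D-x_C)\le\beta Cy_D(y_C-y_D)=Cy_C(y_C+y_D)-C\big(y_C-\sqrt\beta\,y_D\big)^2 .$$

So the pair is not bad, and Theorem 1 applies.

The proof of (b) has four steps.

*Step 1: a function violating (9).* Put $m=(B-1)/2$, and for $H>0$ let

$$f(C)=\begin{cases}H+C,&1\le C\le m,\\[2pt] (H+m)^2C/(HC+m^2),&m\le C\le B.\end{cases}$$

The two arcs have the same value and slope at $m$, and each is admissible, so $f$ is admissible. We have $y_1=1$ and $y_B=m(H+m)/(HB+m^2)$, and

$$f(B)-f(1)-(1+B)y_1y_B=m-1-(m+1)y_B .$$

As $H\to\infty$ this tends to $(B^2-6B+1)/(4B)$, which is positive because $B>\beta$. Fix $H$ so that (9) fails.

Now multiply the function $z$ of Lemma 2b by a constant slightly less than 1, keeping $f(1)$ fixed. This gives an admissible function $F$ which still violates (9), and which has $\Delta\ge\kappa(C-D)^2$. Since $F$ has no kernel, it has a bad pair.

*Step 2: a kernel for $F$ on a range containing a bad pair.* Let $b_0$ be the infimum of $D$ over the bad pairs $(C,D)$ of $F$. A bad pair stays bad when $D$ is slightly decreased. Hence $b_0<B$, and $[1,b_0]$ contains no bad pair.

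Let $\Phi(C,D)=\cos\epsilon(C-D)$, which is positive semidefinite with unit diagonal. For small $\epsilon>0$, the bound on $\Delta$ gives

$$x_Cx_D\Phi(C,D)>F(C)-Cy_Cy_D\qquad(C\ne D). \tag{10}$$

We also have

$$x_Cx_D\Phi(C,D)<F(C)+Cy_Cy_D \tag{11}$$

on $[1,b_0]^2$. Off the diagonal this holds because $\Phi<1$, and on the diagonal because $y_C>0$. By compactness (11) holds on $[1,b]^2$ for some $b\in(b_0,B]$. The range $[1,b]$ contains a bad pair.

*Step 3: nearby functions with no kernel.* On $[1,b]$, approximate the function $z$ of $F$ uniformly by broken lines in $\log C$ with slopes $\pm1$. This gives admissible functions $f_j$ with $f_j\to F$ and $f_j'\to F'$ uniformly. For large $j$, $f_j$ has a bad pair.

Suppose that $G$ is a kernel for $f_j$. If $C,D$ lie in one piece of the broken line, Lemma 2c gives

$$x_Cx_D\ge G(C,D)\ge f_j(C)-Cy_Cy_D=x_Cx_D .$$

The non-zero vectors whose inner products form $G$ therefore point in one direction on each piece. Consecutive pieces share an endpoint, so they point in one direction throughout. Then $G=x_Cx_D$, which contradicts the existence of a bad pair.

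*Step 4: kernels on any $q$ budgets.* We claim that for large $j$, every $q$ points of $[1,b]$ carry a kernel for $f_j$. If not, take a subsequence along which offending points $C_1,\dots,C_q$ converge to $\bar C_1,\dots,\bar C_q$. Consider the positive semidefinite matrix with entries

$$x_{C_i}x_{C_l}\Phi(\bar C_i,\bar C_l),$$

where $x$ is computed from $f_j$. If $\bar C_i\ne\bar C_l$, then (8) holds for large $j$ by the strict inequalities (10) and (11). If $\bar C_i=\bar C_l$, then $\Phi=1$ and $C_i/C_l\to1$, so (8) holds by the proof of (a). This contradiction proves the claim.

Fix a large $j$ and continue $f_j$ along its tangent on $[b,B]$. The result $f$ is admissible, since $\dot z=1$ there. It is not attainable, by Step 3 and Theorem 1.

Given $q$ budgets in $J$, replace those exceeding $b$ by $b$ and take the kernel just found. It is also a kernel for the original budgets. Indeed, for $C>b$ we have $x_C=x_b$, $y_C=y_b$, and

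$$0\le f(C)-f(b)=(C-b)y_b^2\le(C-b)y_by_D\qquad(D\in J).$$

Lemma 4 completes the proof. ∎

As a numerical instance of Step 1, take $f=10+C$ on $[1,3]$ and $f=169C/(10C+9)$ on $[3,7]$. This function is admissible, but at $C=1$, $D=7$ the left side of (9) is $314/79$ and the right side is $312/79$.

## 4. THE NUMBER OF STRATA

Let

$$E_k=\sup_f\ \inf_{\tilde f}\ \max_{C\in J}\,|\tilde f(C)/f(C)-1|,$$

where $f$ ranges over admissible functions and $\tilde f$ over information curves with $k$ strata. The sequence $E_k$ is non-increasing, since one may add an independent stratum with $\pi_i=0$.

The proof of Theorem 1 uses a separate stratum for each budget in the grid. The next lemma does better by letting one auxiliary variable serve many distant parts of the curve.

**LEMMA 5:** For every norm $\nu$ on the plane and every integer $m\ge2$, there is a norm $\tilde\nu$ of the form (7), with $k\le3100m$, such that $\tilde\nu\le\nu\le(1+2m^{-4})\tilde\nu$.

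**PROOF:** Put $\epsilon=m^{-4}$. By John's theorem and an arbitrarily small enlargement, it suffices to obtain the factor $1+\epsilon$ when the unit ball $\mathcal K$ is smooth, strictly convex, and lies between the discs of radii 1 and 2 about the origin.

Write $p=(\xi,\eta)$, let $\eta=\psi(\xi)$ be the lower boundary of $\mathcal K$, and let $I$ be the interval where $|\psi'|\le1/4$. For $\tau\in I$ put

$$L_\tau(p)=\psi'(\tau)\xi-\eta,\qquad H_\tau=\max_{\mathcal K}L_\tau\ge1,\qquad \Gamma(\tau,\xi)=\int_\tau^\xi[\psi'(s)-\psi'(\tau)]\,ds .$$

Then

$$L_\tau(p)\le H_\tau-\Gamma(\tau,\xi)\qquad(p\in\mathcal K), \tag{12}$$

with equality on the lower boundary. We shall construct a system of inequalities $|\ell(p,\alpha)|\le1$ such that

(i) every $p\in\mathcal K$ satisfies the system for some $\alpha$;

(ii) every solution has $L_\tau(p)\le H_\tau+\epsilon$ for all $\tau\in I$.

The normals of the $L_\tau$ fill an angle greater than $180^\circ/7$, and the system is symmetric about the origin. Seven such systems, built in rotated coordinates with separate auxiliary variables, therefore define a ball between $\mathcal K$ and $(1+\epsilon)\mathcal K$.

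*The system.* Cut $I$ into at most $5m$ *blocks*, on each of which both $\xi$ and $\psi'$ increase by at most $1/m$. A block has *type* $(i,j)$, where $i,j\ge0$, if the increase of $\psi'$ lies in $(a/2,a]$ and the length lies in $(b/2,b]$, with $a=2^{-i}/m$ and $b=2^{-j}/m$. Within such a block $0\le\Gamma\le ab$, and every $L_\tau$ is a convex combination of the forms at the two endpoints.

If $ab\le\epsilon$, impose $|L_\tau(p)|\le H_\tau$ at the two endpoints. These inequalities hold on $\mathcal K$, and they give (ii) for the block because $\Gamma\le\epsilon$ there.

For any other type put $r=\lceil\sqrt{ab/\epsilon}\,\rceil\le2m\,2^{-(i+j)/2}$. Cut each block into $2r$ cells, on each of which $\psi'$ increases by at most $a/r$ and $\xi$ by at most $b/r$. The corresponding boundary points $P_0,\dots,P_{2r}$ form a polygonal chain lying at most $\epsilon$ above the graph of $\psi$. Put

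$$Z(\alpha)=\tfrac12(P_0+P_{2r})+\tfrac12\sum_{h=1}^{2r}\alpha_h(P_h-P_{h-1}).$$

As $\alpha$ runs through the *staircase* vectors $(1,\dots,1,s,-1,\dots,-1)$ with $|s|\le1$, the point $Z(\alpha)$ runs through the chain.

Number the blocks of this type from left to right, and divide them into nine families by residue modulo 9. All blocks of a family share one vector $\alpha$. Impose $|\alpha_h|\le1$ and, at both endpoints $\tau$ of each block,

$$|L_\tau(p)-L_\tau(Z(\alpha)-Z(0))|\le L_\tau(Z(0))+\epsilon . \tag{13}$$

The right side is positive, since $L_\tau(Z(0))\ge H_\tau-ab$ and $ab\le1/4$. The upper half of (13) says

$$L_\tau(p)\le L_\tau(Z(\alpha))+\epsilon. \tag{14}$$

*Proof of (ii).* Inequality (14) extends from the endpoints to every $\tau$ in the block. As $h$ increases, $L_\tau(P_h-P_{h-1})$ changes sign at most once, from plus to minus. So the maximum of $L_\tau(Z(\alpha))$ over the cube is reached when $Z(\alpha)$ is one of the $P_h$, and is at most $H_\tau$.

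*Proof of (i).* By symmetry assume $\eta\le0$. Then $L_\tau(p)\ge-1/2$, while

$$L_\tau(Z(\alpha))-2L_\tau(Z(0))\le-H_\tau+2ab\le-1/2 .$$

So the lower half of (13) holds for every $\alpha$ in the cube, and only (14) remains.

Fix a family. Call one of its blocks *far* if at least four whole blocks of the same type lie between it and $\xi$. At an endpoint $\tau$ of a far block,

$$\Gamma(\tau,\xi)\ge(1+2+3)(a/2)(b/2)\ge ab .$$

Since $L_\tau\ge H_\tau-ab$ on the chain of that block, (12) gives (14) for every staircase $\alpha$.

Two blocks of the family are separated by at least eight blocks of the type, so at most one of them is not far. If there is such a block, let $\xi'$ be its point nearest to $\xi$, and choose the staircase $\alpha$ for which its $Z(\alpha)$ has abscissa $\xi'$. Then

$$L_\tau(Z(\alpha))+\epsilon\ge H_\tau-\Gamma(\tau,\xi')\ge H_\tau-\Gamma(\tau,\xi)\ge L_\tau(p).$$

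This proves (i). The total number of inequalities is at most

$$7\Big(10m+36m\sum_{i,j\ge0}2^{-(i+j)/2}\Big)\le3100m. \qquad ∎$$

**THEOREM 3:** If $1<B\le\beta$, then for all $k\ge2$

$$\frac{A_1}{k^4\log^2k}\ \le\ E_k\ \le\ \frac{A_2}{k^4},$$

where $A_1>0$ depends only on $B$, and $A_2$ is an absolute constant.

**PROOF:** *Upper bound.* Let $f$ be admissible and non-constant. Theorem 2a provides the one-dimensional vectors $u_C=x_C$, so by Lemma 4, $f=f_\nu$ on $J$ for a norm $\nu$ on the plane. With $\tilde\nu$ from Lemma 5,

$$(1+2m^{-4})^{-2}f\le f_{\tilde\nu}\le f .$$

Constants are limits of non-constant admissible functions, so Lemma 3 gives $E_{3100m}\le4m^{-4}$. Also $E_k\le1$ always, as one sees by taking very large costs. The upper bound follows.

*Lower bound.* We first sort all problems with $k$ strata into finitely many classes. By rescaling the strata and $\pi$, assume $c_i=1$ and $v^*(0)=1$. Put $H=(I+M)^{-1/2}$ and $h=H\pi$. Then $H$ has operator norm at most 1, $|h|\le1$, and

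$$v(n)=h^T(I-H^2+HNH)^{-1}h. \tag{15}$$

Let $\eta=k^{-7}$ and $C\in J$. Replacing an optimal $n$ by $n'=(1-k\eta/C)n+\eta\mathbf 1$ gives $N'+M\succeq(1-k\eta)(N+M)$. So the added restriction $n_i\ge\eta$ raises the minimum in (1) by at most $2k^{-6}$.

Under that restriction, the matrix inverted in (15) has all eigenvalues at least $\eta$. Changing $H$ and $h$ by at most $\delta=k^{-20}$ in norm then changes $v(n)$ by at most

$$2\delta/\eta+2B\delta/\eta^2\le14k^{-6}.$$

Classify problems by rounding the entries of $H$ and $h$ on a grid of mesh $k^{-21}$. There are at most $k^{44k^2}$ classes, and within a class the functions $v^*=1/(1+\tilde f)$ differ on $J$ by at most $16k^{-6}$.

Now let $r=\lfloor44k^2\log_2k\rfloor+1$, and let $\chi\ge0$ be a smooth function supported in $(0,1)$ with maximum 1. For $\sigma\in\{0,1\}^r$ put

$$f_\sigma(C)=\sqrt C+\frac{\kappa}{r^2}\sum_{j=0}^{r-1}\sigma_j\,\chi\Big(r\,\frac{C-1}{B-1}-j\Big).$$

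The added term and its first two derivatives are $O(\kappa)$, uniformly in $r$. For $f=\sqrt C$, both $f$ and $C/f$ have positive first and negative second derivatives on $J$. Hence for a small $\kappa>0$ depending only on $B$, all the $f_\sigma$ are admissible and at most 3. Any two of the functions $1/(1+f_\sigma)$ then differ somewhere by at least $\kappa/(16r^2)$.

Suppose that each $f_\sigma$ is approximated with relative error $e$ by a curve with $k$ strata. The error in $1/(1+f_\sigma)$ is then at most $e$. Since $2^r$ exceeds the number of classes, two of the approximating problems share a class. Hence

$$\kappa/(16r^2)\le2e+16k^{-6}.$$

This proves the lower bound for large $k$, and monotonicity of $E_k$ extends it to all $k\ge2$. ∎

## 5. THE NET GAIN AS A FUNCTION OF C

Suppose that a terminal decision depends on the stratum means only through the linear combination of interest, whose prior mean and variance are fixed. The expected value of a sample is then a function $U$ of the relative gain in precision. Under optimal allocation, the expected net gain is

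$$W(C)=U(f(C))-C .$$

Scaling $\pi$ leaves $f$ unchanged, so fixing the prior variance does not restrict the curves which can occur.

For $r\ge1$, let $Z_r$ be the set of the $2^r$ odd multiples of $2^{-r}$ in $(-1,1)$, and let $d(\theta)$ be the distance from $\theta$ to $Z_r$. The following is a form of the folding construction of [1] and [16].

**LEMMA 6:** There are $2r+1$ affine functions $h_i(\theta,\alpha)$ such that

$$\min_\alpha\max_ih_i(\theta,\alpha)=\theta^2-d(\theta)^2$$

for all real $\theta$. The minimum is reached at a point $\bar\alpha(\theta)$ which is continuous in $\theta$.

**PROOF:** Put $\alpha_0=\theta$ and $h(\alpha)=\sum_{j=1}^r(2^{1-j}\alpha_j+4^{-j})$. Take $h$ together with the $2r$ functions

$$h+4(\pm\alpha_{j-1}-2^{-j}-\alpha_j).$$

Let $\bar\alpha_0=\theta$ and $\bar\alpha_j=|\bar\alpha_{j-1}|-2^{-j}$. Since $Z_r=\{\sum_{j=1}^r\pm2^{-j}\}$, induction gives $|\bar\alpha_r|=d(\theta)$. Also $\bar\alpha_{j-1}^2-\bar\alpha_j^2=2^{1-j}\bar\alpha_j+4^{-j}$. So the maximum at $\bar\alpha$ is $h(\bar\alpha)=\theta^2-d(\theta)^2$.

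At any other $\alpha$, write the maximum as $h(\alpha)+4e$ with $e\ge0$. Let $s_j=\pm1$ be a sign of $\bar\alpha_{j-1}$. Then

$$e_j=(\alpha_j-\bar\alpha_j)-s_j(\alpha_{j-1}-\bar\alpha_{j-1})\ge-e .$$

We have $h(\alpha)-h(\bar\alpha)=\sum_j\omega_je_j$, where $\omega_j=2^{1-j}\pm2^{-j}\pm\dots\pm2^{1-r}$ lies in $(0,2^{2-j})$. Hence $h(\alpha)+4e\ge h(\bar\alpha)$. ∎

**THEOREM 4:** Let $U$ be twice continuously differentiable on $(0,\infty)$, with $U'>0$.

(a) If $U$ is concave, then $W$ is concave for every problem (1).

(b) If $U$ is not concave, then for every $r\ge1$ there is a problem with $2r+1$ strata and unit costs for which $W$ has at least $2^r$ local maxima, consecutive ones being separated by strictly lower values.

**PROOF:** Part (a) follows from the concavity of $f$.

For (b), choose $f_0$ with $U''(f_0)>0$. Define $\rho\in(0,1)$ and positive numbers $C_0,x_0,y_0$ by

$$\rho f_0U''(f_0)=(1-\rho)U'(f_0),\quad C_0=\rho f_0U'(f_0),\quad x_0^2=(1-\rho)f_0,\quad C_0y_0^2=\rho f_0 . \tag{16}$$

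For small $\epsilon>0$, relate $u$ to $\theta$ by $u=x_0(1+\epsilon\rho\theta)$. The $2r+1$ functions

$$y_0\big[1-\epsilon(1-\rho)\theta+\tfrac12\epsilon^2(1-\rho)h_i(\theta,\alpha)\big]$$

are affine in $(u,\alpha)$. They are therefore the values at $p=(1,u)$ of linear forms $\ell_i(p,\alpha)$. Define $\nu$ by (7).

For $|\theta|\le3$ all these functions are positive at $\bar\alpha(\theta)$, so that

$$\nu(1,u)=y_0\big[1-\epsilon(1-\rho)\theta+\tfrac12\epsilon^2(1-\rho)(\theta^2-d(\theta)^2)\big].$$

This expression is positive and not affine. Thus the seminorm $\nu$ on the plane is not the absolute value of a linear form, and so it is a norm.

Put $C=C_0(1+2\epsilon s)$ with $|s|\le1$. For $|\theta|\le3$, expansion gives

$$u^2+C\nu(1,u)^2=f_0\Big\{1+2\epsilon\rho s+\epsilon^2\rho(1-\rho)\big[2(\theta-s)^2-d(\theta)^2-2s^2\big]\Big\}+O(\epsilon^3).$$

Since $d(\theta)\le|\theta-s|+\frac12$, the quantity $2(\theta-s)^2-d(\theta)^2$ exceeds 1 at $\theta=\pm3$. It is at most 0 at $\theta=s$. The left side is convex in $u$, so for small $\epsilon$ its minimum lies in $|\theta|\le3$.

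Let $\Omega(s)=\min_{|\theta|\le3}[2(\theta-s)^2-d(\theta)^2]$. When $U$ is expanded about $f_0$, the terms in $s$ and $s^2$ cancel by (16), leaving

$$U(f_\nu(C))-C=U(f_0)-C_0+\epsilon^2(1-\rho)C_0\,\Omega(s)+o(\epsilon^2).$$

Now $\Omega(s)=0$ for $s\in Z_r$, since then $d(\theta)\le|\theta-s|$. At the $2^r+1$ even multiples of $2^{-r}$ in $[-1,1]$, the choice $\theta=s$ gives $\Omega(s)\le-4^{-r}$.

So for small $\epsilon$, the net gain at each point of $Z_r$ strictly exceeds that at the two neighboring even multiples. By Lemma 3 these finitely many strict inequalities also hold for an information curve with $2r+1$ strata. There is then a local maximum between each two consecutive even multiples. ∎

**COROLLARY:** Consider the choice between a payoff of zero and a payoff equal to the linear combination of interest, whose prior mean $\mu$ is not zero. Over problems with $k\ge3$ strata, the greatest possible number of local maxima of $W$ on $C>0$ lies between $2^{\lfloor(k-1)/2\rfloor}$ and $3^k$. If $M$ is diagonal, there are at most $k$.

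**PROOF:** Here $U=E(\mu+\sigma X)^+-\mu^+$, where $\sigma^2=v^*(0)f/(1+f)$ and $X$ is standard normal with density $\varphi$. Thus $dU/d\sigma=\varphi(\mu/\sigma)$. The derivative $U'(f)$ is positive and tends to zero as $f\to0$. So $U$ is not concave, and Theorem 4b gives the lower bound.

On an arc (3), put $A=v^*(0)-K$. Then

$$W'(C)+1=\varphi(\mu/\sigma)\,\frac{(A-\sigma^2)^2}{2\sigma\gamma^2}.$$

The derivative of the right side has the sign of $\mu^2-\sigma^2-4\sigma^4/(A-\sigma^2)$, which is strictly decreasing in $C$. So once $W'$ begins to fall on an arc, it falls until the arc ends. Each arc, taken with its left endpoint, therefore contains at most one local maximum.

There is at most one arc for each choice of a set of sampled strata and of signs for them [6, Section 3], and hence at most $3^k$ arcs. For diagonal $M$ the optimal sizes are $n_i=(|\pi_i|/\sqrt{\lambda c_i}-M_{ii})^+$, where the multiplier $\lambda$ decreases with $C$. There are then at most $k$ arcs. ∎

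The maxima constructed in Theorem 4 lie close together and differ little in height. No claim is made that choosing the wrong one causes a large loss.

## 6. ACKNOWLEDGMENT

Several of the methods used here are adapted from earlier work. Lemma 1 is a form of the duality in [13] and [14]. The use of a Gram matrix to decide interpolability follows Taylor, Hendrickx and Glineur [15], and (9) is an analogue of Loewner's two-point inequality [4], which has $|D-C|$ in place of $C+D$. The sharing of auxiliary variables among well-separated arcs, used in Lemma 5, is an idea of Kwan, Sauermann and Zhao [8], who applied it to polygons inscribed in a circle and to random polytopes. The lower bound in Theorem 3 is a counting argument of the kind used for polygons in [7].
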